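# How Much Muon Wins: An Exact Complexity Separation from All Euclidean Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Under operator-norm smoothness, nuclear-norm stationarity and a noise covariance bound $\Sigma^2$, Tao, Yu, Zou and Zhang (2026) proved that Muon is faster than two algorithms: SGD and SGD with momentum, both with fixed hyperparameters. We extend the separation to every *Euclidean method*, meaning every algorithm that moves in the linear span of its stochastic gradients, and we determine its exact size. For $m\times n$ matrices with $m\le n$, small $\epsilon$ and large enough $n$, the optimal complexity of this class is
$$
\Theta\Big(\frac{m^{3/4}L\Delta}{\epsilon^2}+\frac{m^{3/2}\|\Sigma\|_F^2L\Delta}{\epsilon^4}\Big)
$$
for every $\Sigma$. The upper bound holds for all $n\ge m$ and improves the previous factors $m$ and $m^2$. In particular, momentum does help: starting its buffer at zero saves a factor $\sqrt m$ and gives the optimal stochastic term. Muon's advantage over the best Euclidean method is $\Theta(m^{3/4})$ without noise. With noise it ranges from $\Theta(m^{1/2})$ to $\Theta(m^{3/2})$, depending on the noise spectrum.

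## 1 Introduction

Muon (Jordan et al., 2024) orthogonalizes its momentum matrix before each step and is now widely used to train language models. Tao et al. (2026) gave a worst-case explanation of its success. On a problem class adapted to matrix geometry, SGD and SGD with momentum (SGDM) pay powers of the matrix dimension that Muon avoids.

Their hard instances are built after a constant step size and momentum parameter have been chosen. They therefore say nothing about schedules, normalization, clipping, acceleration or quasi-Newton updates. This leaves two questions. Does Muon beat all such methods? If so, is the margin as large as it is against SGD? We show that the answers are yes and no.

### 1.1 Problem Geometry and Euclidean Methods

We minimize $F:\mathbb R^{m\times n}\to\mathbb R$, where $m\le n$. The objective has initial gap $\Delta$ and is $L$-smooth in the operator norm. The noise has row covariance at most $\Sigma^2$, and the goal is a gradient of nuclear norm at most $\epsilon$. Following Tao et al., we describe the anisotropy of the noise by
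$$
\chi(\Sigma)=m\|\Sigma\|_F^2/\|\Sigma\|_*^2\in[1,m].
$$
A Euclidean method may combine its past stochastic gradients with arbitrary scalar coefficients. Muon is not Euclidean, because orthogonalization generally leaves their span.

### 1.2 Main Contributions

The table lists the coefficients of the two terms in the query complexity.

| Method | $L\Delta/\epsilon^2$ | $L\Delta/\epsilon^4$ | Type | Reference |
|---|---|---|---|---|
| Muon | $1$ | $\Vert\Sigma\Vert_*^2$ | $\Theta$ | Tao et al. |
| SGD; SGDM with buffer started at the first gradient | $m$ | $m^2\Vert\Sigma\Vert_F^2$ | $\Theta$ | Tao et al. |
| SGDM with buffer started at zero | $m$ | $m^{3/2}\Vert\Sigma\Vert_F^2$ | $O$ | Theorem 1 |
| **Best Euclidean method** | $m^{3/4}$ | $m^{3/2}\Vert\Sigma\Vert_F^2$ | $\Theta$ | Theorem 3 |

1. **Faster Euclidean methods.** Nesterov momentum with a random step length improves both dimension factors of SGD. Ordinary zero-initialized momentum already improves the stochastic one.
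2. **Matching lower bounds for the whole class.** For each term, a single instance is hard for all Euclidean methods, even those that know $F$. The bounds hold for every noise spectrum and lose no logarithms.
3. **The exact separation.** Muon wins by $m^{3/4}$ in the deterministic term and by $\sqrt m\,\chi(\Sigma)$ in the stochastic term.

### 1.3 Comparison with Tao et al.

We keep their assumptions and their evaluation criterion. Our upper bound is consistent with their SGDM lower bound, which uses a particular initialization of the buffer (Section 5). It does show that their exponents cannot extend to momentum methods in general.

Their lower bounds hold for every $n\ge m$. Ours cover far more algorithms, but require $n\ge\sqrt m\,L\Delta/\epsilon^2$ for the stochastic term and $n\ge m^{3/4}L\Delta/\epsilon^2$ for the deterministic term. These conditions allow large square matrices.

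**Organization.** Sections 2 and 3 give the background and the model. Section 4 states the bounds, and Section 5 derives the separation. The appendices contain complete proofs.

## 2 Related Work

**Matrix-sign optimizers.** The closest work is Tao et al. (2026). Under a scalar nuclear-norm noise bound, Hübler et al. (2026) and Zhang and Lin (2026) prove lower bounds for broad classes of algorithms. Muon attains those bounds, so they do not separate it from Euclidean methods. Hübler et al. compare Muon with known Euclidean upper bounds.

**Momentum and random scaling.** Our upper bound seeks a small average of nearby gradients, as in Cutkosky et al. (2023). Exponentially distributed step lengths appear in Zhang and Cutkosky (2024) and in the continuized Nesterov method of Even et al. (2021). Hermant et al. (2026) analyze the latter on nonconvex functions. Our randomized method and its energy argument adapt these ideas, and our tracking recursion follows Cutkosky and Mehta (2020).

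**Lower complexity bounds.** We use zero-chains (Nesterov, 2004; Carmon et al., 2020) and Bernoulli oracles (Arjevani et al., 2023). Revealing information row by row also occurs in Hübler et al. and in Zhang and Lin. Li et al. (2021) insert quadratic chains between nonconvex links, and Kornowski (2026) uses block medians, which resemble our column statistic. We also use a classical nearly Euclidean subspace of the operator norm (Figiel et al., 1977). The new ingredients are the tree chain of Lemma 5, the lifting of Lemma 6 and the two instances built from them.

## 3 Preliminaries

Throughout,
$$
V=\|\Sigma\|_F^2,\qquad \Lambda=L\Delta/\epsilon^2,\qquad \lambda=m^{-1/2}.
$$
The letters $c,C$ denote positive universal constants, which we do not optimize. A differentiable $f$ is *$S$-smooth* in a norm if $|\langle\nabla f(u)-\nabla f(u'),v\rangle|\le S\|u-u'\|\|v\|$ for all $u,u',v$.

### 3.1 Matrix Optimization Geometry

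At time $t$ the algorithm queries $W_t$ and receives $G_t$. The $\sigma$-field $\mathcal F_{t-1}$ contains the past and any randomness used to choose $W_t$. An instance is *admissible* if it satisfies the following assumptions.

**Assumption 1.** $F(W_1)-\inf F\le\Delta$.

**Assumption 2.** The noise $\Xi_t=G_t-\nabla F(W_t)$ satisfies $\mathbb E[\Xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\Xi_t\Xi_t^\top\mid\mathcal F_{t-1}]\preceq\Sigma^2$, where $\Sigma\succeq0$.

**Assumption 3.** $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

### 3.2 Algorithms and Evaluation Criterion

A possibly randomized algorithm is **Euclidean** if
$$
W_{t+1}\in W_1+\operatorname{span}\{G_1,\dots,G_t\}\qquad\text{for all }t.
$$
This includes SGD with any momentum, schedule, batch size or scalar adaptive step. It also includes Frobenius clipping and normalization, iterate averaging, and L-BFGS and full-matrix AdaGrad on the vectorized parameter. It excludes coordinatewise methods such as Adam, and methods that inject noise outside the span.

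Let $\mathcal R_T=\mathbb E\min_{t\le T}\|\nabla F(W_t)\|_*$. We write $T_{\rm Euc}(\epsilon)$ for the least $T$ at which some Euclidean method has $\mathcal R_T\le\epsilon$ on all admissible instances. We define $T_{\rm Muon}(\epsilon)$ in the same way for Muon with its best fixed step size and momentum parameter.

We analyze two Euclidean methods. Both set $M_0=0$ and $M_t=\beta M_{t-1}+G_t$. Their updates are
$$
\textbf{SGDM}_0:\ \ W_{t+1}=W_t-\eta M_t,\qquad\quad
\textbf{RNesterov}:\ \ W_{t+1}=W_t-\eta(G_t+s_t\beta M_t),
$$
where $s_t$ is a fresh exponential random variable of mean one.

## 4 Tight Upper and Lower Bounds for Euclidean Methods

### 4.1 Upper Bound

**Theorem 1 (Momentum upper bound).** *Let $\alpha_0=m^{-1/2}$ for SGDM$_0$ and $\alpha_0=m^{-1/4}$ for RNesterov. Take $0<\alpha\le\alpha_0$, $\beta=1-\alpha$ and $\eta=\alpha^2\sqrt m/L$. On every admissible instance and for every $T\ge1/\alpha$,*
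$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(W_t)\|_*\le 8\sqrt{\frac{\sqrt m\,L\Delta}{\alpha T}}+8\sqrt{m\alpha V}.\tag{1}
$$
*Consequently, if $\Lambda\ge1$, then $\mathcal R_T\le\epsilon$ is achieved with*
$$
T=O\big(m\Lambda+m^{3/2}V\Lambda/\epsilon^2\big)\ \text{ by SGDM}_0,\qquad
T=O\big(m^{3/4}\Lambda+m^{3/2}V\Lambda/\epsilon^2\big)\ \text{ by RNesterov}.
$$

*Proof sketch.* Split the gradient into a moving average and a tracking error. Converting the average from Frobenius to nuclear norm costs $\sqrt m$. The tracking error costs no such factor, since Assumption 3 already bounds it in nuclear norm. Balancing the two favors a long memory. See Appendix A.

### 4.2 Lower Bound

**Theorem 2 (Euclidean lower bound).** *There are universal constants $c,C_\star>0$ with the following property. Fix $m\le n$, $W_1$, $\Sigma\succeq0$ and $L,\Delta,\epsilon>0$ with $\Lambda\ge C_\star\log^4(em)$.*

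*(a) If $n\ge\sqrt m\,\Lambda$, there is an admissible instance on which every Euclidean method satisfies, with probability at least $3/4$,*
$$
\|\nabla F(W_t)\|_*\ge2\epsilon\qquad\text{for all }t\le c\,m^{3/2}V\Lambda/\epsilon^2 .
$$

*(b) If $n\ge m^{3/4}\Lambda$, there is an admissible instance with exact gradients on which every Euclidean method satisfies*
$$
\|\nabla F(W_t)\|_*\ge2\epsilon\qquad\text{for all }t\le c\,m^{3/4}\Lambda .
$$

The oracle in (a) is memoryless: its answer depends only on the query and an independent seed.

*Proof sketch.* We store a vector twice in $W$, once in a single row and once in a block with a nearly flat spectrum. The gradient always changes both copies equally, so a Euclidean method can never separate them. The flat copy multiplies the nuclear norm of the gradient by order $\sqrt m$. The row copy permits curvature $m^{-1/2}$. Together they leave room for a chain of order $\sqrt m\,\Lambda$ links. Noise delays each link by order $mV/\epsilon^2$ queries, and a quadratic chain delays it by order $m^{1/4}$. See Appendix B.

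### 4.3 Tight Complexity Characterization

**Theorem 3 (Tight complexity of Euclidean methods).** *For all $m\le n$ and $\Sigma\succeq0$, if $C_\star\log^4(em)\le L\Delta/\epsilon^2\le n/m^{3/4}$, then*
$$
T_{\rm Euc}(\epsilon)=\Theta\Big(\frac{m^{3/4}L\Delta}{\epsilon^2}+\frac{m^{3/2}\|\Sigma\|_F^2L\Delta}{\epsilon^4}\Big).
$$

*Proof.* RNesterov gives the upper bound. Each instance of Theorem 2 forces $\mathcal R_T\ge3\epsilon/2$ up to its stated horizon. Exact gradients are admissible for every $\Sigma$, and the larger of the two horizons is at least half their sum. ∎

If $V\ge\epsilon^2/\sqrt m$, the stochastic term dominates both bounds of Theorem 1. Under the hypotheses of Theorem 2(a), SGDM$_0$ is then itself an optimal Euclidean method.

## 5 Complexity Separation Between Muon and Euclidean Methods

We use two results of Tao et al. (2026, Section 4 and Appendix A). First,
$$
T_{\rm Muon}(\epsilon)=O\big(\Lambda+\|\Sigma\|_*^2\Lambda/\epsilon^2\big)\qquad\text{if }\ \sqrt\Lambda\ge\log\big(e+\|\Sigma\|_*/\sqrt{2L\Delta}\big).\tag{2}
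$$
Second, this order is tight when $m\ge3$, $\operatorname{rank}\Sigma\ne1$, and $\epsilon$ is below a threshold independent of $n$. Dividing the bound of Theorem 3 by (2) gives the separation.

**Corollary 4 (Exact separation).** *Let $m\ge3$ and $\operatorname{rank}\Sigma\neq1$. For all sufficiently small $\epsilon$ and all $n\ge\max\{m,m^{3/4}\Lambda\}$,*
$$
\frac{T_{\rm Euc}(\epsilon)}{T_{\rm Muon}(\epsilon)}=
\begin{cases}\Theta(m^{3/4}),&\Sigma=0,\\ \Theta\big(\sqrt m\,\chi(\Sigma)\big),&\Sigma\ne0.\end{cases}
$$

The lower estimates on this ratio need no condition on the rank. They hold whenever Theorem 3 and (2) apply, provided $\epsilon\le\|\Sigma\|_F$ in the noisy case.

**Why the initialization matters.** After rescaling the step size, the SGDM of Tao et al. is SGDM$_0$ with $M_1=G_1$ replaced by $M_1=G_1/\alpha$. With our tuning, its initial kinetic energy is $\frac\eta2\|M_1\|_F^2=\sqrt m\,\|G_1\|_F^2/(2L)$, which can be of order $\sqrt m\,\Delta$. Their strong-momentum instance uses this energy to carry the iterate uphill onto a plateau. A zero buffer prevents this.

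## 6 Conclusion

Muon is polynomially faster than every Euclidean method, even under isotropic noise. Momentum recovers exactly a factor $\sqrt m$ of the stochastic gap between SGD and Muon, and no other way of combining gradients linearly recovers more. We leave open the optimal Euclidean rate when $n$ is fixed and $\epsilon\to0$. There Theorem 1 applies but Theorem 2 does not.

## Appendix A. Analysis for the Momentum Methods

We prove Theorem 1. Write $D_t=\nabla F(W_t)$. Assumption 3 makes $F$ $L$-smooth in the Frobenius norm, and Assumption 2 gives $\mathbb E\|\Xi_t\|_F^2\le V$. Since $\nabla F$ grows at most linearly, all second moments below are finite by induction.

**Step 1: Energy bound.** We claim that both methods satisfy
$$
\bar M^2:=\frac1T\sum_{t=1}^T\mathbb E\|M_t\|_F^2\le\frac2\alpha\Big(\frac\Delta{\eta T}+V\Big).\tag{3}
$$

For SGDM$_0$ we have $L\eta\le\alpha$, so
$$
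F(W_{t+1})\le F(W_t)-\eta\langle G_t,M_t\rangle+\eta\langle\Xi_t,M_t\rangle+\tfrac{\eta\alpha}2\|M_t\|_F^2 .
$$
Unbiasedness gives $\mathbb E\langle\Xi_t,M_t\rangle=\mathbb E\|\Xi_t\|_F^2\le V$. Since $G_t=M_t-\beta M_{t-1}$ and $M_0=0$, Cauchy–Schwarz gives $\sum_t\langle G_t,M_t\rangle\ge\alpha\sum_t\|M_t\|_F^2$. Summing over $t$ proves (3).

For RNesterov we have $L\eta\le1$. Put $X_1=W_1$ and $X_{t+1}=W_t-\eta G_t$, so that $W_t=X_t-\eta\beta s_{t-1}M_{t-1}$ for $t\ge2$. For exponential $s$, integration by parts gives $\mathbb E[\varphi(s)-\varphi(0)]=\mathbb E\varphi'(s)$. This identity, smoothness and the recursion for $M_t$ give, respectively,
$$
\begin{aligned}
\mathbb EF(W_t)&=\mathbb EF(X_t)-\eta\beta\,\mathbb E\langle D_t,M_{t-1}\rangle,\\
\mathbb EF(X_{t+1})&\le\mathbb EF(W_t)-\eta\,\mathbb E\|D_t\|_F^2+\tfrac\eta2\mathbb E\|G_t\|_F^2,\\
\tfrac\eta2\mathbb E\|M_t\|_F^2&=\tfrac{\eta\beta^2}2\mathbb E\|M_{t-1}\|_F^2+\eta\beta\,\mathbb E\langle D_t,M_{t-1}\rangle+\tfrac\eta2\mathbb E\|G_t\|_F^2 .
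\end{aligned}
$$
Adding them yields
$$
\mathbb E\big[F(X_{t+1})+\tfrac\eta2\|M_t\|_F^2\big]\le\mathbb E\big[F(X_t)+\tfrac{\eta\beta^2}2\|M_{t-1}\|_F^2\big]+\eta V .
$$
Summing over $t$ and using $1-\beta^2\ge\alpha$ proves (3).

**Step 2: Tracking in the nuclear norm.** Let $E_t=D_t-\alpha\sum_{k\le t}\beta^{t-k}D_k$. Then $E_1=\beta D_1$ and $E_t=\beta E_{t-1}+\beta(D_t-D_{t-1})$. By Assumption 3,
$$
\sum_{t\le T}\|E_t\|_*\le\frac1\alpha\Big(\|D_1\|_*+L\sum_{t<T}\|W_{t+1}-W_t\|_F\Big).
$$
One steepest descent step from $W_1$ in the operator norm shows that $\|D_1\|_*\le\sqrt{2L\Delta}$. Both methods satisfy $\mathbb E\|W_{t+1}-W_t\|_F\le\eta\,\mathbb E[2\|M_t\|_F+\|M_{t-1}\|_F]$. Hence
$$
\frac1T\sum_{t\le T}\mathbb E\|E_t\|_*\le\frac{\sqrt{2L\Delta}}{\alpha T}+\frac{3L\eta}\alpha\bar M .
$$

**Step 3: Hyperparameter substitution.** We have
$$
D_t=E_t+\alpha M_t-\alpha\sum_{k\le t}\beta^{t-k}\Xi_k .
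$$
The last term has mean squared Frobenius norm at most $\alpha V$. Using $\|\cdot\|_*\le\sqrt m\|\cdot\|_F$ and $L\eta/\alpha=\alpha\sqrt m$, we get
$$
\frac1T\sum_{t\le T}\mathbb E\|D_t\|_*\le\frac{\sqrt{2L\Delta}}{\alpha T}+4\alpha\sqrt m\,\bar M+\sqrt{m\alpha V}.
$$
By (3), $(\alpha\sqrt m\,\bar M)^2\le2\sqrt m\,L\Delta/(\alpha T)+2m\alpha V$. Together with $\alpha T\ge1$, this proves (1).

For the complexity bounds, take $\alpha=\min\{\alpha_0,\epsilon^2/(256mV)\}$, with $\alpha=\alpha_0$ if $V=0$, and $T=\lceil256\sqrt m\,\Lambda/\alpha\rceil$. Each term of (1) is then at most $\epsilon/2$. ∎

## Appendix B. Analysis for General Euclidean Methods

### B.1 A Tree Chain

The lifting in Section B.2 needs a chain whose gradient is small everywhere. We construct one on a binary tree.

Let $K\ge1$ and $N=2^K$. Call $(\zeta,y)\in\mathbb R^N\times\mathbb R^{N-1}$ **stopped at $j$** if
$$
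\zeta_j\le1,\qquad\zeta_i=0\ \ (i>j),\qquad y_i=0\ \ (i\ge j).
$$

**Lemma 5 (Tree chain).** *There is a function $\Gamma(\zeta,y)$ with the following properties, where $\pi_j=\partial\Gamma/\partial\zeta_j$.*

1. *$\Gamma(0)=0$, $\Gamma\le CN$, $\|\nabla\Gamma\|_1\le2K^2$, and $\Gamma$ is $40$-smooth in $\ell_\infty$.*
2. *$\pi_j\ge0$ and $\sum_j\pi_j\le1$.*
3. *At a point stopped at $j$, we have $\|\nabla\Gamma\|_2\ge1/2$, $\pi_i=0$ for $i>j$, and $\partial\Gamma/\partial y_i=0$ for $i\ge j$.*

*Proof.* Let $r_k(s)=\int_0^s\min\{1,\max\{0,t/k^6\}\}\,dt$. Both $r_k$ and $r_k'$ vanish for $s\le0$. The derivative $r_k'$ takes values in $[0,1]$ and is $k^{-6}$-Lipschitz, and $s-r_k(s)\le k^6/2$. Put $U_0=1$ and $U_k=2U_{k-1}+k^6$, so that $U_k\le C2^k$.

Order the variables as $\zeta_1,y_1,\zeta_2,y_2,\dots$ and set $\Gamma_0(\zeta_1)=\zeta_1$. For $k\ge1$, split a list of $2^{k+1}-1$ variables into a left half $u$, a middle variable $w$ and a right half $v$. Define
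$$
\begin{gathered}
A=\Gamma_{k-1}(u)+r_k(kw),\qquad B=U_{k-1}+\Gamma_{k-1}(v)+kw-r_k(kw),\\
\Gamma_k=A-r_k(A-B).
\end{gathered}
$$
Then $\nabla\Gamma_k=(1-\theta)\nabla A+\theta\nabla B$, where $\theta=r_k'(A-B)\in[0,1]$.

*Size and smoothness.* By induction, $\Gamma_k(0)=0$, and the $\zeta$-derivatives of $\Gamma_k$ are nonnegative with sum one. Also by induction, $\nabla A$, $\nabla B$ and $\nabla\Gamma_k$ have $\ell_1$ norm at most $1+k(k+1)/2\le2k^2$.

Let $S_k$ be the $\ell_\infty$ smoothness constant of $\Gamma_k$. The functions $A,B$ are $(S_{k-1}+k^{-4})$-smooth, the weight $\theta$ is $4k^{-4}$-Lipschitz, and $\|\nabla A-\nabla B\|_1\le4k^2$. Thus $S_k\le S_{k-1}+17/k^2$. Since $S_0=0$, we get $S_k\le34$.

*Gradient lower bound.* Let $\mu_k=\inf\|\nabla\Gamma_k\|_2^2$ and $t=\min\{\theta,1-\theta\}$. We have
$$
\partial_w\Gamma_k=k\big[(1-\theta)r_k'(kw)+\theta(1-r_k'(kw))\big]\ge kt .
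$$
One of the two halves has weight $1-t$. By Cauchy–Schwarz,
$$
\|\nabla\Gamma_k\|_2^2\ge(1-t)^2\mu_{k-1}+t^2k^2\ge\big(\mu_{k-1}^{-1}+k^{-2}\big)^{-1}.
$$
Hence $\mu_k^{-1}\le1+\sum_{i\ge1}i^{-2}<4$.

*Stopped points.* We show by induction that, at a point stopped at $j$, we have $\Gamma_k\le U_k$ and the derivatives listed in item 3 vanish. The case $k=0$ is immediate.

- If $\zeta_j$ is in the left half, then $w=0$, $v=0$ and $A\le U_{k-1}=B$. So $\Gamma_k=A$, $\theta=0$ and $\partial_w\Gamma_k=0$. The claim follows from the hypothesis for $u$.
- If $\zeta_j$ is in the right half, then $\Gamma_k\le B+k^6/2\le2U_{k-1}+k^6$. The listed derivatives vanish by the hypothesis for $v$.

Finally, set $\Gamma=\Gamma_K-r_K(\Gamma_K-U_K)\le U_K+K^6/2$. Its gradient is $\nabla\Gamma_K$ times a factor in $[0,1]$, and this factor equals one at stopped points. Its smoothness constant is at most $34+4K^4/K^6\le40$. ∎

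### B.2 Lifting to an Invariant Subspace

Let $\mathcal H=\mathbb R^d\times\mathbb R^{m\times d'}$ carry the standard inner product. We measure smoothness on $\mathcal H$ in the norm $\|(a,Z)\|_{\mathcal H}=\|a\|_2+\|Z\|_{\rm op}$.

**Lemma 6 (Lifting).** *Let $n\ge\max\{m,17(d+d')\}$ and*
$$
f(a,Z)=Q(Z)+\lambda h(a,Z),
$$
*where $Q$ and $h$ are $C_0$-smooth and $\|\nabla_ah\|_2\le H$ everywhere. There are a linear injection $J:\mathcal H\to\mathbb R^{m\times n}$ and a function $\bar F$ on $\mathbb R^{m\times n}$ such that:*

1. *$\bar F(Ju)=f(u)$ and $\nabla\bar F(Ju)=J\nabla f(u)$ for all $u\in\mathcal H$.*
2. *$\bar F$ is $(43C_0+2)$-smooth in the operator norm, and $\inf\bar F\ge\inf f-H^2/4$.*
3. *$J(0,Z)=[Z,0]$ and $\|J(a,Z)\|_*\ge\sqrt m\,\|a\|_2/20$.*

*Proof.* Put $n'=n-d-d'$, so that $n'\ge\max\{16d,m/2\}$.

*A flat subspace.* We use Davidson and Szarek (2001, Theorem II.13). For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the events $s_{\max}>\sqrt p+\sqrt q+t$ and $s_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

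Let $\mathcal G:\mathbb R^d\to\mathbb R^{m\times n'}$ be a linear map with independent standard Gaussian entries. Apply the first bound, with $t=\sqrt{n'}$, to $\mathcal Ga$ for each $a$ in a $1/2$-net of the unit sphere of size at most $5^d$. Except with probability $5^de^{-8d}<0.01$, this gives $\|\mathcal Ga\|_{\rm op}\le7\sqrt{n'}\|a\|_2$ for all $a$.

Apply the second bound, with $t=1$, to $\mathcal G$ viewed as an $mn'\times d$ matrix. Except with probability $0.61$, this gives $\|\mathcal Ga\|_F\ge\frac12\sqrt{mn'}\|a\|_2$ for all $a$.

Fix $\mathcal G$ with both properties. Every nonzero $X$ in its range has $\|X\|_*\ge\|X\|_F^2/\|X\|_{\rm op}\ge\sqrt m\|X\|_F/14$. Let $\mathcal E$ be a linear isometry from $\mathbb R^d$ onto this range, equipped with the Frobenius norm.

*Construction.* Define
$$
J(a,Z)=\big[\,Z,\ \ e_1a^\top/\sqrt2,\ \ \mathcal Ea/\sqrt2\,\big].
$$
Deleting columns cannot increase the nuclear norm, so item 3 holds. For a general $W=[Z,S,Y]$ with the same block sizes, put
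$$
s=S^\top e_1,\qquad a=\sqrt2\,s,\qquad \delta=\lambda(\mathcal E^*Y-s)/\sqrt2,
$$
and define
$$
\bar F(W)=f(a,Z)+h(a+\delta,Z)-h(a,Z)+\|\delta\|_2^2 .
$$

*Invariance.* On the range of $J$ we have $\delta=0$. There the partial gradients of this expression in $Z$, $a$ and $\delta$ are $\nabla_Zf$, $\nabla_af$ and $\nabla_af/\lambda$. The chain rule gives
$$
\nabla_s\bar F=\big(\sqrt2-1/\sqrt2\big)\nabla_af=\nabla_af/\sqrt2,\qquad \nabla_Y\bar F=\mathcal E\nabla_af/\sqrt2 .
$$
This proves item 1.

*Smoothness and gap.* We have $\|\delta\|_2\le\lambda\|W\|_F\le\|W\|_{\rm op}$. Therefore the linear maps $W\mapsto(a,Z)$ and $W\mapsto(a+\delta,Z)$ have norms at most $3$ and $4$. The four terms of $\bar F$ have smoothness constants at most $18C_0$, $16C_0$, $9C_0$ and $2$. Finally, $\bar F\ge f-H\|\delta\|_2+\|\delta\|_2^2\ge f-H^2/4$. ∎

### B.3 Scale Restoration

Translations and left orthogonal multiplications preserve the relevant norms and the span condition. We may therefore assume $W_1=0$ and $\Sigma=\operatorname{diag}(\sigma)$.

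Both instances below have the form $f=Q+\lambda h$, with $d=2N-1$ and $d'=\ell N$ for an integer $\ell\ge1$. Both satisfy
$$
Q,h\text{ are }C\text{-smooth},\qquad f(0)=0,\qquad f\ge-C\lambda N,\qquad\|\nabla_ah\|_2\le CK^2.\tag{4}
$$
By Lemma 6, the lift $\bar F$ is $C_1$-smooth with initial gap at most $C_1(\lambda N+K^4)$, for a universal $C_1\ge1$.

Let $c_1=\frac12(320C_1)^{-2}$, and choose $N=2^K$ with
$$
\tfrac12c_1\sqrt m\,\Lambda<N\le c_1\sqrt m\,\Lambda .
$$
For large enough $C_\star$, the hypothesis $\Lambda\ge C_\star\log^4(em)$ gives $K\ge1$ and $K^4\le\log_2^4(\sqrt m\,\Lambda)\le c_1\Lambda$. Since $17(d+d')\le51\ell N$, Lemma 6 applies whenever $n\ge\ell\sqrt m\,\Lambda$.

With $\gamma=320\epsilon$, define
$$
F(W)=\frac{C_1\gamma^2}L\,\bar F\Big(\frac{LW}{C_1\gamma}\Big).
$$
This function is $L$-smooth, and its initial gap is at most $2c_1\Lambda C_1^2\gamma^2/L=\Delta$.

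Let $g$ be an unbiased gradient oracle for $f$. We answer the query $(C_1\gamma/L)Ju$ with $\gamma Jg(u)$, which is unbiased by Lemma 6. Queries outside the range of $J$ receive exact gradients. By induction, the iterates of every Euclidean method have the form $W_t=(C_1\gamma/L)Ju_t$, where
$$
u_t\in\operatorname{span}\{g_1,\dots,g_{t-1}\}\tag{5}
$$
and $g_t$ is the sample drawn at $u_t$. Items 1 and 3 of Lemma 6 give
$$
\|\nabla_ah(u_t)\|_2\ge\tfrac18\quad\Longrightarrow\quad\|\nabla F(W_t)\|_*\ge\gamma/160=2\epsilon.\tag{6}
$$

### B.4 Proof of Theorem 2(a)

The claim is empty if $\Sigma=0$. Otherwise let $\omega=\sigma/\|\sigma\|_2$, and call $\omega_i^2$ the *weight* of row $i$.

**Step 1: A column statistic.** Let $\mathcal K=\{b\in\mathbb R^m:0\le b\le2\omega,\ \langle b,\omega\rangle=1\}$, and define
$$
q(z)=\min_{b\in\mathcal K}\Big\{\langle b,z\rangle+\tfrac12\|b\|_2^2\Big\}-\tfrac12 .
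$$
The gradient $\nabla q(z)$ is the projection of $-z$ onto $\mathcal K$. It is therefore $1$-Lipschitz and has norm at most $2$. The shortest vector in $\mathcal K$ is $\omega$, so $q(0)=0$. Moreover,
$$
q(z)\le\tfrac12\quad\text{if the support of }z\text{ has weight at most }\tfrac12.\tag{7}
$$
To see this, let $\omega'$ equal $\omega$ off the support of $z$ and zero on it, and take $b=\omega'/\|\omega'\|_2^2$.

**Step 2: The objective.** Take $\ell=1$, $Q=0$ and $a=(x,y)\in\mathbb R^N\times\mathbb R^{N-1}$. For $u=(x,y,Z)$, put
$$
\Phi(u)=Z+\omega x^\top,\qquad\zeta_j=q(\Phi(u)e_j),\qquad h(u)=-\Gamma(\zeta,y).
$$
Let $b_j=\nabla q(\Phi(u)e_j)$. Column $j$ of $\nabla_Zh$ is $-\pi_jb_j$. Because $\langle b_j,\omega\rangle=1$, we also have $\nabla_ah=-\nabla\Gamma$.

Each column satisfies $\|\Phi(u)e_j\|_2\le\|u\|_{\mathcal H}$. Hence $u\mapsto(\zeta,y)$ is $2$-Lipschitz into $\ell_\infty$, and each $\zeta_j$ is $1$-smooth. By the chain rule and $\sum_j\pi_j\le1$, the function $h$ is $(4\cdot40+1)$-smooth. The rest of (4) follows from Lemma 5.

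**Step 3: The oracle.** Define $p$ by $1/p=1+mV/(9\gamma^2)$. At each query, draw $\xi\in\{0,1\}^m$ with independent Bernoulli$(p)$ entries. We say that row $i$ is *hit* if $\xi_i=1$. With $P=\Phi(\nabla f(u))$, return
$$
g(u)=\nabla f(u)+\big(0,\ \operatorname{diag}(\xi/p-\mathbf 1)P\big).
$$
This sample is unbiased. Column $j$ of $P$ is $-\lambda\pi_j(b_j+\omega)$, so $\sum_jP_{ij}^2\le9\lambda^2\omega_i^2$. Independence of the rows and $J(0,Z)=[Z,0]$ give
$$
\mathbb E[\Xi_t\Xi_t^\top\mid\mathcal F_{t-1}]\preceq9\gamma^2\lambda^2(1/p-1)\operatorname{diag}(\omega)^2=\Sigma^2 .
$$
Thus the instance is admissible. The oracle also satisfies
$$
\Phi(g(u))=\operatorname{diag}(\xi/p)P.\tag{8}
$$

**Step 4: Progress along the chain.** Let $\tau_0=0$. Let $\tau_j$ be the first time $t$ at which the rows hit during $(\tau_{j-1},t]$ have total weight greater than $1/2$. These times depend only on the oracle's seeds.

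We claim that for $j\le N$ and $\tau_{j-1}<t\le\tau_j$, the pair $(\zeta,y)$ at $u_t$ is stopped at $j$. Assume this for all earlier times. By Lemma 5 and (8), an earlier sample $g$ drawn during $(\tau_{i-1},\tau_i]$ has two properties:

- Its $y$-coordinates vanish from index $i$ onward.
- The matrix $\Phi(g)$ is supported on the first $i$ columns and on the rows hit at that query.

By (5) and the linearity of $\Phi$, the $y$-coordinates of $u_t$ vanish from index $j$ onward, and the columns of $\Phi(u_t)$ after the $j$th vanish. Column $j$ is supported on the rows hit during $(\tau_{j-1},t-1]$, whose weight is at most $1/2$. Now (7) and $q(0)=0$ prove the claim.

Lemma 5 and (6) therefore give $\|\nabla F(W_t)\|_*\ge2\epsilon$ for all $t\le\tau_N$.

The expected weight of the rows hit in $t$ queries is at most $pt$. By Markov's inequality, each increment $\tau_j-\tau_{j-1}$ is at most $1/(16p)$ with probability at most $1/8$. By Markov's inequality again, with probability at least $3/4$, at most half of the $N$ increments are that short. On this event,
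$$
\tau_N\ge\frac N{32p}\ge c\,\frac{m^{3/2}V\Lambda}{\epsilon^2}.\qquad∎
$$

### B.5 Proof of Theorem 2(b)

**Step 1: Quadratic chains.** Let $\ell=\lfloor m^{1/4}\rfloor$. The variables are $y\in\mathbb R^{N-1}$ and $z_{j,i}$, for $1\le j\le N$ and $0\le i\le\ell$. Write $x_j=z_{j,0}$ and $x_j'=z_{j,\ell}$ for the two ends of block $j$. Put $w_{j,i}=z_{j,i}$ at the ends and $w_{j,i}=\sqrt\ell\,z_{j,i}$ in the interior. Define
$$
Q=\frac1{2\ell}\sum_{j=1}^N\sum_{i=1}^\ell(w_{j,i}-w_{j,i-1})^2 .
$$
This quadratic is $4$-smooth in the $\ell_2$ norm of $z$. Cauchy–Schwarz and $\ell^2\le\sqrt m$ give $Q\ge\frac\lambda2\|x-x'\|_2^2$.

Let $\nu_j$ be the vector supported on block $j$ for which all $w_{j,i}=1$. Then $2\le\|\nu_j\|_2^2\le3$, and $Q$ is invariant under translation along $\nu_j$.

Let $a$ consist of $y$ and the coordinates along the unit vectors $\nu_j/\|\nu_j\|_2$. Store the remaining $\ell N$ orthonormal coordinates in the first row of $Z$, leaving the other rows unused. This identification preserves gradients and spans. The function $Q$ depends only on $Z$, and smoothness in $\ell_2$ implies smoothness in $\|\cdot\|_{\mathcal H}$.

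**Step 2: Locating the last active block.** Define
$$
\Theta_j(x)=(1-e^{-x_j^2})\,e^{-t_j},\qquad t_j=\sum_{i>j}x_i^2 .
$$
These numbers are nonnegative, and their sum telescopes to at most one. Let dots denote derivatives along a unit vector $v$. We claim that
$$
\sum_j|\dot\Theta_j|\le6,\qquad\sum_j|\ddot\Theta_j|\le22.\tag{9}
$$
Put $A_j=1-e^{-x_j^2}$ and $B_j=e^{-t_j}$. Direct differentiation gives
$$
\begin{aligned}
|\dot A_j|&\le x_j^2e^{-2x_j^2}+v_j^2\le A_j+v_j^2,&\qquad|\ddot A_j|&\le2v_j^2,\\
|\dot B_j|&\le2\sqrt{t_j}\,e^{-t_j}\le2e^{-t_j/2},&\qquad|\ddot B_j|&\le(4t_j+2)e^{-t_j}\le4e^{-t_j/2}.
\end{aligned}
$$
Since $A_j\le2(1-e^{-x_j^2/2})$, telescoping also gives $\sum_jA_je^{-t_j/2}\le2$. The product rule now yields (9).

**Step 3: The objective.** Let $\rho(s)=\int_0^s(1-e^{-t^2})\,dt$ and $\kappa(s)=\tanh(24s)/24$. They satisfy
$$
|\rho(s)|\le|s|,\quad |s-\rho(s)|\le1,\quad|\rho'|,|\rho''|\le1,\qquad |\kappa|\le\tfrac1{24},\quad0\le\kappa'\le1,\quad|\kappa''|\le24 .
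$$
Define
$$
\psi_j=\rho(x_j-x_j')+\kappa(x_j')\Theta_j(x),\qquad\zeta_j=x_j-\psi_j,\qquad h=-\Gamma(\zeta,y)-\sum_j\psi_j .
$$
Then $\nabla_yh=-\nabla_y\Gamma$ and
$$
-\nabla_zh=\sum_j\pi_j\nabla x_j+\sum_j(1-\pi_j)\nabla\psi_j.\tag{10}
$$

By (9), along any unit direction we have $|\dot\psi_j|\le3$ and $\sum_j|\ddot\psi_j|\le39$. So $(z,y)\mapsto(\zeta,y)$ is $4$-Lipschitz from $\ell_2$ to $\ell_\infty$. For fixed weights $\pi_j$, the function $\sum_j(1-\pi_j)\psi_j$ is $39$-smooth. Hence $h$ is $(16\cdot40+39)$-smooth. Moreover,
$$
f=Q+\lambda h\ge\lambda\sum_j\Big(\tfrac12(x_j-x_j')^2-|x_j-x_j'|\Big)-C\lambda N\ge-C'\lambda N .
$$

Differentiating along $\nu_j$ in (10) gives
$$
-\langle\nabla h,\nu_j\rangle=\pi_j+(1-\pi_j)\kappa'(x_j')\Theta_j+\sum_i(1-\pi_i)\kappa(x_i')\,\partial_j\Theta_i .
$$
View the three terms as vectors indexed by $j$. The first two are nonnegative, and the second has $\ell_1$ norm at most one. By (9), the third has $\ell_2$ norm at most $6/24$. Therefore
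$$
\frac{\|\nabla\Gamma\|_2-1/4}{\sqrt3}\le\|\nabla_ah\|_2\le2K^2+2 .\tag{11}
$$
This completes the verification of (4). It also gives $\|\nabla_ah\|_2\ge1/8$ whenever $(\zeta,y)$ is stopped.

**Step 4: Progress along the chain.** Order the variables as $z_{1,0},\dots,z_{1,\ell},y_1,z_{2,0},\dots$ and let $\mathcal S_{j,i}$ be the coordinate subspace ending at $z_{j,i}$.

Consider a point of $\mathcal S_{j,\ell-1}$. There $\zeta_j=x_j-\rho(x_j)\le1$ and all later $\zeta_i$ vanish, so $(\zeta,y)$ is stopped at $j$. Two further families of derivatives vanish at this point:

- For $i>j$, every $\partial\psi_r/\partial x_i$ is zero, because $\rho'(0)=0$ and $\Theta_r$ is even in $x_i$.
- For $i\ge j$, we have $\partial\psi_i/\partial x_i'=-\rho'(x_i)+\Theta_i(x)=0$.

By (10) and Lemma 5, it follows that $\nabla h\in\mathcal S_{j,0}$ on $\mathcal S_{j,\ell-1}$.

The quadratic $Q$ couples only neighbors within a block. So $\nabla f$ maps $\mathcal S_{j,i}$ into $\mathcal S_{j,i+1}$ for $i<\ell$. For $j<N$, it maps $\mathcal S_{j,\ell}\subset\mathcal S_{j+1,\ell-1}$ into $\mathcal S_{j+1,0}$. With exact gradients, (5) thus places $u_t$ in the $t$-th subspace of this increasing sequence.

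In particular, $u_t\in\mathcal S_{N,\ell-1}$ for all $t\le\ell N$, and these points are stopped at $N$. By (11) and (6), $\|\nabla F(W_t)\|_*\ge2\epsilon$ for all such $t$. Finally, $\ell N\ge c_1m^{3/4}\Lambda/4$, and the width condition $n\ge\ell\sqrt m\,\Lambda$ holds by hypothesis. ∎

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
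- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
- T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.
- J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
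- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
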